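# A Constant Depth Algorithm for Finding Minimal Unions of Tree Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tree pattern is a first-order term, and its language consists of its ground instances. Arimura, Shinohara and Otsuki showed that a minimal union of at most $k$ such languages containing a given sample can be found in polynomial time, if $k$ is fixed and the alphabet has more than $k$ symbols. We show that for every fixed $k$ and every fixed finite alphabet, of any size and possibly many-sorted, such a union can be found by uniform threshold circuits of constant depth, and hence in logarithmic space. For a sample of size $n$, written as a list of strings, the circuits have size $O(n^{2k+c})$ with $c$ independent of $k$. The conjectures of a consistent and conservative machine that identifies these unions from positive data can be computed within the same bounds. Over ranked alphabets with a constant and a binary symbol, finding a minimal union is also hard for $\mathsf{TC}^0$. The proof rests on a structural theorem: a strictly descending chain of unions in normal form has length bounded independently of the sample.

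## 1 Introduction

Many classes of languages can be learned from positive examples by guessing a minimal language that contains the examples. This paper concerns the cost of making such a guess when the languages are unions of at most $k$ tree pattern languages, for a fixed number $k$.

A *tree pattern* is a term, and its *language* is the set of its ground instances. We allow terms to have sorts, as in typed logic programs. For instance, let $0$ and $1$ be the only symbols of a sort *bit*, let $g$ take three bits, and consider the examples
$$g(0,0,0),\quad g(1,0,0),\quad g(1,1,0),\quad g(1,1,1).$$
For $k=1$, the anti-unification algorithm of Plotkin [Plo70] and Reynolds [Rey70] returns their least generalization $g(x,y,z)$. For $k=2$, one candidate is
$$\{g(0,0,0),\ g(1,x,y)\}.$$
This pair is a *normal form*: each pattern is the least generalization of the examples that the other one misses. Nevertheless its language is not minimal, since
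$$\{g(x,0,0),\ g(1,1,x)\}$$
defines exactly the four examples. The language of $g(x,0,0)$ lies in the first union without lying in either of its members.

Arimura, Shinohara and Otsuki [ASO93], extending [ASO92], excluded this behavior by working over a one-sorted alphabet with more than $k$ symbols. Over such an alphabet, a pattern language contained in a union of $k$ pattern languages is contained in one of them. This property is called *compactness*, and it makes every normal form with $k$ patterns minimal. They obtained a polynomial time algorithm, whose main step is bounded by $O(n^{2k^2-k+1})$ on samples of size $n$, and deduced polynomial time inferability from positive data. Their later framework [ASO94] covers other kinds of patterns and also obtains minimal languages through compactness. Ng and Shinohara [NS06] studied unions that are minimal by a counting criterion, and Frisch and Page [FP90] studied generalization by a single sorted pattern.

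Fast parallel algorithms are known for anti-unification, which is the case $k=1$ [KMPP88, DK92]. Matching can be done in logarithmic space, while unification is complete for polynomial time [DKM84]. We know of no earlier parallel or logarithmic space algorithm for minimal unions with $k\ge2$.

In this paper we lower the bound of [ASO93] from polynomial time to uniform $\mathsf{TC}^0$, and we do so over every finite many-sorted alphabet. The circuits have size $O(n^{2k+c})$. We also show that the problem is $\mathsf{TC}^0$-hard over ranked alphabets with a constant and a binary symbol. Throughout, $k$ and the alphabet are fixed, and the constants that depend on them are very large.

Section 2 gives the basic notions. In Section 3 we find a substitute for compactness: containment of a pattern language in a union can always be verified by a bounded case distinction. In Section 4 we prove that a descending chain of normal forms has bounded length. A minimal union is therefore reached after a constant number of improvements, however they are chosen. In Section 5 we show how to find one improvement in constant depth.

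## 2 Preliminaries

### 2.1 Sorted tree patterns

A *sorted alphabet* $\Sigma$ has finitely many sorts and finitely many function symbols, each with a list of argument sorts and a result sort. The symbols *of* a sort are those with that result sort. *Patterns* are well-sorted terms over $\Sigma$ and a set $X$ of sorted variables, and *trees* are patterns without variables. We assume that every sort has a tree. A *ranked alphabet* is a sorted alphabet with one sort. We write $\sharp A$ for the cardinality of $A$ and put $s=\sharp\Sigma$. A *constant* quantity may depend on $k$ and $\Sigma$, and so may the factors hidden by $O(\cdot)$.

Nodes are strings of positive integers. The label and the subpattern of $p$ at a node $\alpha$ are $p(\alpha)$ and $p/\alpha$. Two different patterns always have a common node at which their labels differ. We write $r\preceq p$ if $r=p\theta$ for a sort-preserving substitution $\theta$, and $r\equiv p$ if $r$ is a renaming of $p$. The language $L(p)$ is the set of trees $w\preceq p$, and $L(P)=\bigcup_{p\in P}L(p)$.

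We fix the sort of the examples. The class $(\mathcal{TPL}_\Sigma)^k$ consists of the languages $L(P)$, where $P$ is a nonempty set of at most $k$ patterns of that sort. A *sample* $S$ is a nonempty finite set of trees of that sort, and $\|S\|$ is its total number of nodes.

We use anti-unification in Huet's form [LMM88]. For patterns $t_1,\dots,t_m$ of one sort, define $au(t_1,\dots,t_m)$ as follows. If all $t_j$ have the same root $f\in\Sigma$, the result has root $f$, and its $i$-th argument is $au$ of their $i$-th arguments. Otherwise the result is a variable $z_{(t_1,\dots,t_m)}$, with different variables for different tuples. The result is the least common generalization of the $t_j$. Induction on the definition gives
$$au(t_1\theta_1,\dots,t_m\theta_m)=au(t_1,\dots,t_m)\sigma,\quad\text{where } z_{(u_1,\dots,u_m)}\sigma=au(u_1\theta_1,\dots,u_m\theta_m).\tag{1}$$
For a nonempty finite set $C$ of trees, $lca(C)$ denotes its least generalization. Thus $C\subseteq L(p)$ iff $lca(C)\preceq p$.

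Let $r$ and $p$ have the same sort. A *conflict* of $r$ with $p$ is a pair of different labels of one of the forms

1. $\{r(\alpha),p(\alpha)\}$, where $p(\alpha)\in\Sigma$;
2. $\{r(\alpha\gamma),r(\beta\gamma)\}$, where $p(\alpha)=p(\beta)\in X$.

All nodes mentioned must exist. A conflict between two function symbols is a *clash*. These definitions also apply when $r$ is an infinite tree.

**Lemma 1.**
(a) $r\preceq p$ iff $r$ has no conflict with $p$.
(b) A conflict of $r$ with $p$ is a conflict of $r\theta$ with $p$ whenever $\theta$ fixes its variables. In particular, a clash implies $L(r)\cap L(p)=\emptyset$.
(c) If every conflict of $r$ with $p$ consists of two variables, then $r\theta\preceq p$ iff $y\theta=y'\theta$ for every conflict $\{y,y'\}$.

**Proof.** Part (b) is immediate, and a conflict of the first form clearly excludes $r\preceq p$. If there is no conflict of the first form, induction on depth shows that $r$ has all the nodes of $p$ and agrees with $p$ at its function nodes. Then $r\theta\preceq p$ iff $(r/\alpha)\theta=(r/\beta)\theta$ whenever $p(\alpha)=p(\beta)\in X$. This gives (a) and (c). $\square$

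A substitution *keeps* a set $Z$ of variables if it maps $Z$ one-to-one into $X$.

**Lemma 2.** Let $\sharp P\le k$ and $L(r)\not\subseteq L(P)$. There is a set $Z$ of at most $2k$ variables of $r$ such that $L(r\sigma)\not\subseteq L(P)$ whenever $\sigma$ keeps $Z$.

**Proof.** Take a tree $w=r\rho$ outside $L(P)$, and choose a clash of $w$ with each member of $P$. These clashes involve at most $2k$ nodes of $w$. Each of these nodes is a function node of $r$, or lies at or below an occurrence of a variable of $r$. Let $Z$ consist of the variables arising in this way. If $\sigma$ keeps $Z$, there is a ground substitution $\rho'$ with $z\sigma\rho'=z\rho$ for all $z\in Z$. The tree $r\sigma\rho'$ then has all the chosen clashes. $\square$

### 2.2 Inference from positive data

A *positive presentation* of a language $L$ is a sequence $w_1,w_2,\dots$ whose set of elements is $L$. An *inference machine* outputs a set of at most $k$ patterns after each example. It *identifies* a class if, on every positive presentation of every $L$ in the class, its conjectures are eventually equal to one set $P$ with $L(P)=L$. It is *consistent* if each conjecture covers the examples read so far. It is *conservative* if it changes its conjecture only on an example that is not covered.

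A class has *finite elasticity* if there are no infinite sequences $v_0,v_1,\dots$ and $L_1,L_2,\dots$, with the $L_i$ in the class, such that $\{v_0,\dots,v_{i-1}\}\subseteq L_i$ and $v_i\notin L_i$ for all $i\ge1$.

**Theorem 3.** ([Wri89], with the definition corrected in [MSW91]) If a class has finite elasticity, so does the class of unions of at most $k$ of its members.

A tree has only finitely many generalizations up to renaming. Hence the tree pattern languages have finite elasticity, and so does $(\mathcal{TPL}_\Sigma)^k$.

### 2.3 Constant depth circuits

A function is in $\mathsf{TC}^0$ if it is computed by a DLOGTIME-uniform family of constant depth, polynomial size circuits with negation gates and unbounded fan-in AND, OR and majority gates. Size means the number of wires. Equivalently, the output bits are definable in first-order logic with order, arithmetic and counting [BIS90]. Such functions are closed under composition and computable in logarithmic space.

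Patterns are written as strings with parentheses and commas, with variables named by strings. A sample is given as a list of trees, and the members of a set of patterns are written in separate fields.

**Lemma 4.** For fixed $\Sigma$, the following operations are in $\mathsf{TC}^0$:
(a) deciding $r\preceq p$, and returning the first conflict if there is one;
(b) replacing the subpatterns at a given set of pairwise incomparable nodes by given patterns;
(c) computing $lca(C)$ for a nonempty subset $C$ of a sample, specified by a bit vector.

**Proof.** Identify a node with the position of its label. Counting parentheses defines its depth and the end of its subpattern. From these we obtain the ancestor relation and the index of a node among its siblings.

Let $v,v'$ be descendants of nodes $u,u'$, possibly in different patterns. They have the same address relative to $u$ and $u'$ iff their relative depths agree, and any two nodes on the two paths at the same positive relative depth have the same index. This is a first-order condition. It lets us define conflicts and equality of subpatterns, which gives (a).

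For (b), let each input position emit a possibly empty string, and compute the offsets of these strings by counting.

For (c), let $w$ be the first tree of $C$. Call a node of $w$ *common* if all trees of $C$ agree with $w$ at that node and at all its ancestors. The variables of $lca(C)$ stand at the topmost nodes of $w$ that are not common. Two such nodes carry the same variable iff every tree of $C$ has equal subtrees at them. Name each variable by its first position, and apply (b). $\square$

## 3 Containment in unions of tree pattern languages

In this section we show that containment in a union of $k$ languages is always explained by a bounded case distinction. The cases come from replacing a variable by each possible symbol, as in [LM87]. The bound is analogous to Tarsi's lemma, by which a minimally unsatisfiable set of clauses has fewer variables than clauses [AL86].

A sort is *branching* if it has at least two symbols. A pattern is *full* if all its variables have branching sorts. Every pattern $lca(C)$ is full.

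Let $y$ be a variable of a branching sort and $f$ a symbol of that sort. Start with $f$ applied to distinct new variables. As long as a variable of a non-branching sort remains, replace it by the only symbol of its sort, applied to new variables. The process stops, because every stage generalizes every tree with root $f$. Call the result $\langle y,f\rangle$, and give its variables the new names $y.f.1,\ y.f.2,\dots$. Every full pattern with root $f$ is an instance of $\langle y,f\rangle$.

The *slots* of a full pattern $r$ are its variables and, recursively, the variables $e.f.i$ of $\langle e,f\rangle$ for every slot $e$ and every symbol $f$ of its sort. We call $e$ the *parent* of $e.f.i$. Each slot descends from one variable of $r$, its *origin*.

An *assignment* $\lambda$ on a finite set $E$ of slots gives each $e\in E$ a symbol of its sort. The pattern $r[\lambda]$ is obtained by repeatedly replacing variables $e\in E$ by $\langle e,\lambda(e)\rangle$, until none is left. It is full, and its variables are slots outside $E$, none descending from another. Two facts follow directly from the definition.

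- If $\lambda'$ extends $\lambda$, then $r[\lambda']=r[\lambda]\theta$ for a substitution $\theta$ that fixes the variables outside the domain of $\lambda'$.
- For each finite $E$, the language $L(r)$ is the union of the $L(r[\lambda])$ over all assignments $\lambda$ on $E$.

**Definition 1.** A finite set $E$ of slots is a *splitting set* of $r$ for $P$ if, for every assignment $\lambda$ on $E$, the pattern $r[\lambda]$ is an instance of a member of $P$.

**Proposition 5.** There is a constant $b$ with the following property. If $r$ is full and $\sharp P\le k$, then $L(r)\subseteq L(P)$ iff $r$ has a splitting set for $P$ of size at most $b$.

**Proof.** A splitting set clearly implies containment. For the converse, we construct a bound $b_m$ for $\sharp P\le m$ by induction on $m\le k$. The case $m=0$ is vacuous, and we put $b_0=0$.

Let $\varepsilon=1/(2k)$. Choose a *preferred* symbol in each branching sort. If the sort is infinite, that is, has infinitely many trees, choose a symbol $f$ for which $\langle y,f\rangle$ has a variable of an infinite sort. Such a symbol exists, because some $L(\langle y,f\rangle)$ is infinite.

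Assign symbols to all slots independently at random. The preferred symbol has probability $1-\varepsilon$, and the others share the remainder equally. No symbol has probability above $1-\varepsilon$. The outcome expands a full pattern $t$ into a finite or infinite tree. Let $\pi_p(t)$ be the probability that this tree has no conflict with $p$.

*Claim.* Two different variables $y,y'$ of $t$, of the same infinite sort, expand into equal trees with probability less than $1/k$.

Starting from $y$, pass repeatedly to a child slot of an infinite sort under the preferred symbol, and follow the corresponding sequence from $y'$. With probability one, there is a first step at which at least one of the two slots receives a symbol that is not preferred. The trees can be equal only if both slots do so at that step. This has probability $\varepsilon^2/(1-(1-\varepsilon)^2)=\varepsilon/(2-\varepsilon)<1/k$, which proves the claim.

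Now assume $L(r)\subseteq L(P)$. Every expansion of $r$ is free of conflicts with some member of $P$. Otherwise, for a finite part $\lambda$ of the outcome, $r[\lambda]$ would clash with every member, although $\emptyset\ne L(r[\lambda])\subseteq L(P)$. Hence $\pi_p(r)\ge1/k$ for some $p\in P$.

Put $t_0=r$. If $t_j$ has a conflict $\{y_j,f_j\}$ with $p$ between a variable and a symbol, put $t_{j+1}=t_j[y_j\mapsto f_j]$. Every other value of $y_j$ produces a clash. Since $\pi_p(t_j)>0$, the symbol $f_j$ is a possible value of $y_j$, and
$$\pi_p(t_j)\le(1-\varepsilon)\,\pi_p(t_{j+1}).$$
The process therefore stops at a pattern $t_h$ with $(1-\varepsilon)^h\ge1/k$, so $h\le2k\ln k$.

Since $\pi_p(t_h)\ge1/k$, the pattern $t_h$ has no clash with $p$. All its conflicts consist of two variables of the same sort, and by the claim these sorts are finite. Regard the conflicts as the edges of a graph on the set $Y$ of variables occurring in them. The variables of a component with $j\ge2$ vertices receive equal symbols with probability at most $(1-\varepsilon)^{j-1}\le(1-\varepsilon)^{j/2}$. Thus $(1-\varepsilon)^{\sharp Y/2}\ge1/k$, and $\sharp Y\le4k\ln k$.

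A variable of a finite sort has boundedly many descendant slots, since the trees of that sort have bounded height. Let $E_0$ consist of $y_0,\dots,y_{h-1}$, the members of $Y$, and all descendants of members of $Y$. Its size is at most a constant $\kappa$.

For every assignment $\lambda$ on $E_0$,
$$r[\lambda]\preceq p\qquad\text{or}\qquad L(r[\lambda])\cap L(p)=\emptyset .$$
Indeed, if $\lambda(y_j)\ne f_j$ for some $j$, the first such $j$ yields a clash. Otherwise $r[\lambda]$ is $t_h$ with the variables of $Y$ replaced by trees, and Lemma 1(c) applies.

In the second alternative, $L(r[\lambda])\subseteq L(P-\{p\})$. By induction, $r[\lambda]$ then has a splitting set $E_\lambda$ for $P-\{p\}$ of size at most $b_{m-1}$. The union of $E_0$ and all these $E_\lambda$ is a splitting set of $r$ for $P$. We may take $b_m=\kappa+s^\kappa b_{m-1}$ and $b=b_k$. $\square$

**Lemma 6.** Let $r$ be full and $\sharp P\le k$. Then $r$ has at most $(2k)^b$ splitting sets of minimum size. A constant number of operations from Lemma 4 suffice to list them, and hence to decide whether $L(r)\subseteq L(P)$.

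**Proof.** Suppose that $E$ is not a splitting set. Choose $\lambda$ on $E$ such that $r[\lambda]$ is an instance of no member of $P$, and choose one conflict of $r[\lambda]$ with each member. Let $Z$ be the set of at most $2k$ variables in these conflicts. It is disjoint from $E$.

Every splitting set $E'\supseteq E$ meets $Z$. Otherwise, extending $\lambda$ to $E'$ would preserve all the chosen conflicts.

Start from $E=\emptyset$ and branch to the sets $E\cup\{z\}$, $z\in Z$, down to depth $b$. By Proposition 5, this search reaches every splitting set of minimum size. Each node of the search examines at most $s^b$ assignments. $\square$

## 4 Finding a minimal union in a constant number of rounds

We now give the algorithm and prove that it needs only a constant number of rounds. The following notions are those of [ASO93].

**Definition 2.** Let $\sharp P\le k$ and $S\subseteq L(P)$. The set $P$ is a *$k$-minimal multiple generalization* ($k$-mmg) of $S$ if no $Q$ with $\sharp Q\le k$ satisfies $S\subseteq L(Q)\subsetneq L(P)$. The *private examples* of $p\in P$ form the set $S_p=S-L(P-\{p\})$. The set $P$ is a *normal form* for $S$ if $S_p\ne\emptyset$ and $p\equiv lca(S_p)$ for every $p\in P$.

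Members of a normal form are full and have at most $\|S\|$ nodes. The algorithm is shown in Figure 1, where $N$ is the constant of Theorem 11 below.

```
procedure k-MMG(S);
begin
  P := {lca(S)};
  repeat N times
    if k-SMALLER(S, P) returns a set Q then P := TIGHTEN(S, Q);
  return P;
end.

procedure TIGHTEN(S, Q);
begin
  for each member q of Q, one after another, do begin
    C := S - L(Q - {q});
    if C is empty then delete q from Q else replace q by lca(C);
  end;
  return Q;
end.
```
*Figure 1: Computing a $k$-mmg.*

The procedure $k$-SMALLER is supplied by the next theorem, whose proof occupies Section 5.

**Theorem 7.** For each $\Sigma$ there is a number $c$ such that the following holds for every fixed $k$. Given a sample $S$ of size $n$ and a normal form $P$ for $S$, one can find a set $Q$ with $\sharp Q\le k$ and $S\subseteq L(Q)\subsetneq L(P)$, or report that none exists, by $\mathsf{TC}^0$ circuits of size $O(n^{2k+c})$. The same procedure runs sequentially in time $O(n^{2k+c})$, and the members of $Q$ have at most $n$ nodes.

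The procedure TIGHTEN and the following argument come from [ASO93, Lemma 14].

**Lemma 8.** If $\sharp Q\le k$ and $S\subseteq L(Q)$, then TIGHTEN returns a normal form for $S$ whose language is contained in $L(Q)$.

**Proof.** Each step deletes a pattern or replaces it by an instance, and leaves $S$ covered. So the sets of private examples of the remaining patterns can only grow. If a pattern was set to $q=lca(C)$, then at the end $C\subseteq S_q\subseteq L(q)$. Hence $lca(S_q)\equiv q$. $\square$

To bound the number of rounds, we describe all normal forms of a chain in terms of its last member $Q$. Put $H=ks^b$. A *frame* over $Q$ is a $k\times H$ array $(q_{ih})$ of members of $Q$.

For a given frame, a *description* is a finite set $D$ of quadruples $(i,h,e,f)$ such that, for each $i$ and $h$, the pairs $(e,f)$ form an assignment $D_{ih}$ on slots of $q_{ih}$. It describes the set
$$P(D)=\{\,au(q_{i1}[D_{i1}],\dots,q_{iH}[D_{iH}])\mid 1\le i\le k\,\}.$$
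By (1), $D\subseteq D'$ implies $L(P(D'))\subseteq L(P(D))$.

**Lemma 9.** Let $P$ and $Q$ be normal forms for $S$ with $L(Q)\subseteq L(P)$. Then $L(P)=L(P(D))$ for some frame over $Q$ and some description $D$ with $\sharp D\le kHb$.

**Proof.** For each $q\in Q$, take a splitting set for $P$ of size at most $b$. Call the patterns $q[\lambda]$, for the assignments $\lambda$ on that set, *pieces*. There are at most $H$ pieces in all. They cover $S$, and each is an instance of a member of $P$.

Fix $p\in P$. A private example of $p$ lies in the language of some piece, and that piece can be an instance of no member of $P$ other than $p$. Let $p'$ be the least generalization of the pieces that are instances of $p$. Then
$$p\equiv lca(S_p)\preceq p'\preceq p.$$
Use these pieces as one row. Repeat entries and rows to fill the array. $\square$

**Lemma 10.** Put $\omega=s(2kH+4k^2)$, and fix a frame. Suppose that $\sharp P'\le k$ and $L(P(D))\not\subseteq L(P')$. There is a set $W$ of at most $\omega$ quadruples, disjoint from $D$, that meets every description $D'\supseteq D$ with $L(P(D'))\subseteq L(P')$.

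**Proof.** Choose a row $i$ such that $r=au(t_1,\dots,t_H)$, where $t_h=q_{ih}[D_{ih}]$, satisfies $L(r)\not\subseteq L(P')$. Take $Z$ from Lemma 2. Each member of $Z$ is a variable $z_u$, where $u=(u_1,\dots,u_H)$ and $u_h$ is a subpattern of $t_h$. We mark pairs $(h,y)$, with $y$ a variable of $t_h$, as follows.

1. For each $z_u\in Z$, mark $(h,u_h)$ whenever $u_h$ is a variable.
2. For each two different $z_u,z_v\in Z$, choose $h$ with $u_h\ne v_h$ and a common node where their labels differ. Mark $(h,y)$ for each variable $y$ among these two labels.

Let $W$ consist of the quadruples $(i,h,y,f)$ with $(h,y)$ marked and $f\in\Sigma$. Then $\sharp W\le\omega$. The variables of $t_h$ lie outside the domain of $D_{ih}$, so $W\cap D=\emptyset$.

Let $D'\supseteq D$ avoid $W$. Then $q_{ih}[D'_{ih}]=t_h\theta_h$, where $\theta_h$ fixes every $y$ with $(h,y)$ marked. By (1), row $i$ of $D'$ describes $r\sigma$, where $z_u\sigma=au(u_1\theta_1,\dots,u_H\theta_H)$.

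For $z_u\in Z$, the first marks ensure that the root labels of the $u_h$ are unchanged. So $z_u\sigma$ is a variable. The second marks ensure that these variables are distinct. Thus $\sigma$ keeps $Z$, and $L(P(D'))\not\subseteq L(P')$. $\square$

**Theorem 11.** For every $k$ and every finite sorted alphabet $\Sigma$ there is a number $N$ with the following property. If $P_1,\dots,P_T$ are normal forms with at most $k$ patterns for the same sample, and
$$L(P_1)\supsetneq L(P_2)\supsetneq\dots\supsetneq L(P_T),$$
then $T\le N$.

**Proof.** We first fix a frame over $P_T$.

*Claim.* Let $D_1,\dots,D_m$ be descriptions whose languages strictly decrease. If they all contain a description $D$, and $\sharp(D_t-D)\le j$ for all $t$, then $m\le(\omega+1)^j$.

We use induction on $j$. For $j=0$ all $D_t$ equal $D$, so $m\le1$. Let $j>0$ and $m\ge2$. Then
$$L(P(D))\supseteq L(P(D_1))\supsetneq L(P(D_2)).$$
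Lemma 10, with $P'=P(D_2)$, gives a set $W$ that meets each of $D_2,\dots,D_m$. For $x\in W$, the descriptions containing $x$ contain $D\cup\{x\}$ and have at most $j-1$ further elements. Hence $m\le1+\omega(\omega+1)^{j-1}\le(\omega+1)^j$, as claimed.

By Lemma 9, each $L(P_t)$ has a description of size at most $kHb$ over one of at most $k^{kH}$ frames. Applying the claim with $D=\emptyset$ to each frame, we may take $N=k^{kH}(\omega+1)^{kHb}$. $\square$

We can now prove the main theorem.

**Theorem 12.** Let $\Sigma$ be any finite sorted alphabet. There is a number $c$ such that, for every fixed $k\ge1$, a $k$-mmg of a sample of size $n$ can be computed by DLOGTIME-uniform constant depth threshold circuits of size $O(n^{2k+c})$. In particular, it can be computed in space $O(\log n)$. It can also be computed in sequential time $O(n^{2k+c})$.

**Proof.** In Figure 1, $P$ is always a normal form, by Lemma 8. Each successful round makes its language strictly smaller. If all $N$ rounds succeeded, we would obtain a chain of $N+1$ normal forms, contrary to Theorem 11. So some call of $k$-SMALLER finds nothing. At that point $P$ is a $k$-mmg, and it does not change afterwards.

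The computation consists of $N$ calls of $k$-SMALLER and $N$ calls of TIGHTEN. Each call of TIGHTEN has at most $k$ stages, and each stage consists of parallel membership tests followed by at most one anti-unification. The bounds follow from Theorem 7 and Lemma 4. $\square$

Angluin's machine [Ang80], used in [ASO93], computes a new minimal language whenever its current conjecture is refuted. A small change removes the dependence on the previous conjecture.

**Corollary 13.** For every fixed $k$ and finite sorted alphabet $\Sigma$, the class $(\mathcal{TPL}_\Sigma)^k$ is identified from positive data by a consistent and conservative machine whose conjecture is a $\mathsf{TC}^0$ function of the list of examples read. For examples of total size $n$, the circuits have size $O(n^{2k+c})$ with $c$ independent of $k$.

**Proof.** On input $w_1,\dots,w_m$, compute in parallel the sets $P_t=k\text{-MMG}(w_1,\dots,w_t)$ for all $t\le m$. Output $P_{t(m)}$, where $t(m)$ is the least $t$ such that $L(P_t)$ contains all $m$ examples. The complexity bound follows from Theorem 12, and the machine is consistent. The number $t(m)$ never decreases, and it stays the same if the next example is covered. So the machine is conservative.

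Consider a positive presentation of $L\in(\mathcal{TPL}_\Sigma)^k$. If $t(m)$ were unbounded, every $L(P_t)$ would miss some example. We could then choose $t_1<t_2<\cdots$ and examples $v_i\notin L(P_{t_i})$ such that $v_i$ is among the first $t_{i+1}$ examples. With $v_0=w_1$, this contradicts finite elasticity.

Hence the conjectures converge to some $P_t$, and $L\subseteq L(P_t)$. Since $P_t$ is a $k$-mmg of a subset of $L$, we have $L(P_t)=L$. $\square$

The threshold gates cannot be dispensed with.

**Proposition 14.** Let $k\ge1$, and let $\Sigma$ be a ranked alphabet containing a constant symbol $a$ and a binary symbol $f$. Every function that maps each sample to one of its $k$-mmgs is $\mathsf{TC}^0$-hard under $\mathsf{AC}^0$ Turing reductions. In particular, no such function is in $\mathsf{AC}^0$.

**Proof.** Call a bit string *balanced* if it has equally many zeros and ones. Majority is a disjunction of balance tests on padded inputs, and it is not in $\mathsf{AC}^0$ [FSS84]. So it suffices to reduce the balance test.

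Represent a list $t_1,\dots,t_\ell$ by $f(t_1,f(t_2,\dots f(t_\ell,a)\dots))$. An entry $a$ contributes 4 characters before the final closing parentheses, and an entry $f(a,a)$ contributes 9. Encode the bit 0 by nine entries $a$, and the bit 1 by four entries $f(a,a)$. Both take 36 characters. Let $d=f(f(f(a,a),a),a)$.

Let $u$ be a string of $m$ bits and $\bar u$ its complement. For $0\le j\le k$, let $w_j$ be the list consisting of the code of $u^j\bar u^{k-j}$, the entry $d$, and the code of $\bar u^ju^{k-j}$. Each list has $13km+1$ entries, so each character of $w_j$ depends on at most one bit of $u$.

The tree $d$ occurs exactly once as a subtree of each $w_j$. Its node is the same for all $j$ if $u$ is balanced, and these nodes are pairwise different otherwise. Let $P$ be a $k$-mmg of $S=\{w_0,\dots,w_k\}$.

If $u$ is not balanced, some member of $P$ covers two of the $w_j$. That member cannot have $d$ as a subpattern.

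If $u$ is balanced, $d$ is a subpattern of $lca(S)$. Replace each $p\in P$ by $lca(S\cap L(p))$, or delete it if it covers no example. The resulting union contains $S$ and lies in both $L(P)$ and $L(lca(S))$. By minimality, $L(P)\subseteq L(lca(S))$. Over a ranked alphabet with at least two symbols, $L(p)\subseteq L(q)$ implies $p\preceq q$ [ASO93, Lemma 2]. So every member of $P$ has $d$ as a subpattern.

Thus $u$ is balanced iff every output pattern contains the fixed string $d$, and this is an $\mathsf{AC}^0$ test. $\square$

## 5 Finding a smaller union

In this section we prove Theorem 7. We fix a sample $S$ of size $n$ and a normal form $P$ for $S$. A smaller union must omit some tree of $L(P)$, and it must stay inside $L(P)$. We treat these requirements in turn.

For the first, we use the patterns of [ASO92] and [ASO93, Lemma 19]. An *elementary pattern* is obtained from an example $v\in S$ in one of two ways.

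1. Choose a node $\alpha$, and retain the labels of $\alpha$ and its ancestors.
2. Choose different nodes $\alpha,\beta$ with $v/\alpha=v/\beta$. Retain the labels of their proper ancestors, and put one common variable at $\alpha$ and $\beta$.

In both cases, all other children of retained nodes receive distinct new variables. There are at most $n^2$ elementary patterns.

**Lemma 15.** If $L(q)$ meets $S$ and $w\notin L(q)$, there is an elementary pattern $g$ with $q\preceq g$ and $w\notin L(g)$.

**Proof.** Take $v\in S\cap L(q)$ and a conflict of $w$ with $q$. Apply the first or second construction to $v$, according to the form of the conflict, at the node $\alpha$ or the nodes $\alpha,\beta$ of $q$ involved. The retained labels are labels of $q$, so $q\preceq g$. The tree $w$ has the same conflict with $g$. $\square$

For the second requirement, call $B\subseteq S$ *admissible* if $B=\emptyset$ or $L(lca(B))\subseteq L(P)$. Subsets of admissible sets are admissible. We have to solve the following problem.

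*Given:* subsets $S_1,\dots,S_k$ of $S$.
*Problem:* find admissible sets $C_j\subseteq S_j$ whose union is $S$.

We shall give the admissible sets a bounded rank, such that all examples that individually preserve the rank of a set can be added to it simultaneously.

Let $r$ be full with $L(r)\subseteq L(P)$. Let $\mu(r)\le b$ be the least size of a splitting set of $r$ for $P$. A *certificate* of $r$ is a pair $(E,\chi)$, where $E$ is a splitting set of size $\mu(r)$, and $\chi$ chooses for each assignment $\lambda$ on $E$ a member of $P$ with $r[\lambda]\preceq\chi(\lambda)$. Let $\nu(r)$ be the number of certificates. By Lemma 6,
$$1\le\nu(r)\le M,\qquad\text{where } M=(2k)^b\,k^{s^b}.$$
The set $E$ of a certificate is closed under parents. Indeed, a slot whose parent is outside $E$ never appears in the construction of $r[\lambda]$, and could be deleted. In particular, $E$ contains the origins of its slots.

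**Lemma 16.** Let $r'$ and $r=r'\sigma$ be full, and let $(E',\chi')$ be a certificate of $r'$. Then $\mu(r)\le\mu(r')$. If equality holds, $\sigma$ keeps the set of origins of $E'$, and renaming each origin $y$ to $y\sigma$ in the names of the slots turns $(E',\chi')$ into a certificate of $r$.

**Proof.** Define a partial map $e\mapsto\hat e$ from slots of $r'$ to full patterns whose variables are slots of $r$.

- For a variable $y$ of $r'$, put $\hat y=y\sigma$.
- If $\hat e$ is a slot $z$, the image of $e.f.i$ is $z.f.i$.
- If $\hat e$ has root $f\in\Sigma$, it is an instance of $\langle e,f\rangle$. The image of $e.f.i$ is then the pattern substituted for that variable.

Let $E$ consist of those images $\hat e$, $e\in E'$, that are slots. Then $\sharp E\le\sharp E'$.

Given $\lambda$ on $E$, define $\lambda'$ on $E'$ as follows. Put $\lambda'(e)=\lambda(\hat e)$ if $\hat e$ is a slot. Let $\lambda'(e)$ be the root of $\hat e$ if that root is a function symbol. Choose $\lambda'(e)$ arbitrarily if $\hat e$ is undefined.

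Let $\tau$ send $e$ to $\hat e[\lambda]$ whenever $\hat e$ is defined. Then $r'\tau=r[\lambda]$. If $e\in E'$ and $\hat e$ is defined, then all variables of $\langle e,\lambda'(e)\rangle$ have images, and $\langle e,\lambda'(e)\rangle\tau=e\tau$. So no step in the construction of $r'[\lambda']$ changes the image under $\tau$. Therefore
$$r[\lambda]=r'[\lambda']\tau\preceq\chi'(\lambda').$$
Thus $E$ is a splitting set of $r$, and $\mu(r)\le\mu(r')$.

If $\mu(r)=\mu(r')$, then $\sharp E=\sharp E'$, so $e\mapsto\hat e$ is a bijection from $E'$ to $E$. By its definition, this bijection is the stated renaming. $\square$

In the case of equality, we say that the certificate of $r'$ *descends* to the resulting certificate of $r$. The next lemma lets us combine patterns whose certificates descend to the same one.

**Lemma 17.** Let $r_1\sigma_1=\dots=r_m\sigma_m$, where every $\sigma_j$ fixes the variables of a set $V$. Let $\theta$ fix the variables outside $V$ and map those in $V$ to patterns containing only new variables. Put $r^*=au(r_1,\dots,r_m)$, and write $x$ for $z_{(x,\dots,x)}$ when $x\in V$. If $r_j\theta\preceq p$ for all $j$, then $r^*\theta\preceq p$.

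**Proof.** By (1), $au(r_1\theta,\dots,r_m\theta)=r^*\sigma$, and this least generalization is an instance of $p$. We show that $r^*\sigma\equiv r^*\theta$.

For $x\in V$, the pattern $x\sigma$ is $x\theta$ with each new variable $v$ renamed to $z_{(v,\dots,v)}$. It remains to show that $\sigma$ sends the other variables of $r^*$ to distinct variables, none of which is of this form.

Let $z_u$ be one of these other variables, with $u=(u_1,\dots,u_m)$. The $u_j$ are the subpatterns of the $r_j$ at one node, so all $u_j\sigma_j$ equal one pattern $u_0$. The $u_j$ have a common instance but no common root symbol, so one of them is a variable. If that variable is some $x\in V$, then $u_0=x$. In this case all $u_j$ are variables, and those in $V$ equal $x$. Since $u\ne(x,\dots,x)$, we conclude in every case that some $u_j$ is a variable $y\notin V$.

As $\theta$ fixes $y$, the pattern $z_u\sigma$ is the variable $z_{u\theta}$, where $u\theta=(u_1\theta,\dots,u_m\theta)$. This differs from every $z_{(v,\dots,v)}$ with $v$ new.

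Finally, let $z_{u'}$ be another such variable, and suppose that $u\theta=u'\theta$. Then $u'_j\theta=y$, which forces $u'_j=y$. Hence $u'_0=u_0$, and for every $l$,
$$u_l\theta=u'_l\theta\qquad\text{and}\qquad u_l\sigma_l=u'_l\sigma_l .$$
Suppose that $u_l$ and $u'_l$ have different labels at a common node. If one of the labels is a variable outside $V$, the first equation fails. Otherwise both labels belong to $\Sigma\cup V$, and the second equation fails. Thus $u=u'$. $\square$

For a nonempty admissible set $B$ with $r=lca(B)$, define
$$rk(B)=(\mu(r)+1)M-\nu(r)+1.$$
This is an integer between $1$ and $R=(b+1)M$, and a larger value of $\mu$ always gives a larger rank. Put $rk(\emptyset)=0$. The *closure* of an admissible set $B$ is
$$cl(B)=\{w\in S\mid B\cup\{w\}\text{ is admissible and }rk(B\cup\{w\})=rk(B)\}.$$
It contains $B$, and $cl(\emptyset)=\emptyset$.

**Lemma 18.**
(a) If $B\subseteq B'$ are admissible, then $rk(B)\le rk(B')$.
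(b) The closure of an admissible set is admissible.

**Proof.** We may assume $B\ne\emptyset$. Put $r=lca(B)$.

We first describe how Lemma 17 is used. Let $(E,\chi)$ be a certificate of $r$, with set of origins $V$. Suppose that $r_1,\dots,r_m$ are full generalizations of $r$, each given with a certificate that descends to $(E,\chi)$. Rename each $r_j$ so that the origins of its certificate bear the names of their images in $V$, and its other variables have fresh names.

Then $r=r_j\sigma_j$ with $\sigma_j$ fixing $V$, and $r_j[\lambda]\preceq\chi(\lambda)$ for all $\lambda$ on $E$. Since $V\subseteq E$, the patterns $x[\lambda]$ for $x\in V$ contain only new variables. Lemma 17, with $x\theta=x[\lambda]$, shows that $r^*=au(r_1,\dots,r_m)$ satisfies
$$r^*[\lambda]\preceq\chi(\lambda)\qquad\text{for every assignment }\lambda\text{ on }E.\tag{2}$$

(a) Put $r'=lca(B')$, so that $r\preceq r'$. By Lemma 16, it suffices to treat the case $\mu(r)=\mu(r')$. We show that descent is then one-to-one, which gives $\nu(r')\le\nu(r)$.

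Suppose that two certificates of $r'$ descend to $(E,\chi)$. Apply the construction above to two copies $r_1,r_2$ of $r'$, one for each certificate. Then $r^*\equiv r'$. By (2), the slots of $E$ whose origins occur in $r^*$ form a splitting set of $r^*$. Since $\sharp E=\mu(r')$, every $x\in V$ must occur in $r^*$.

This means that $r_1$ and $r_2$ have $x$ at a common node. So for each $x\in V$, the two certificates have the same variable of $r'$ as the origin corresponding to $x$. They are therefore obtained from $(E,\chi)$ by the same renaming, and they coincide.

(b) Fix a certificate $(E,\chi)$ of $r$. For $w\in cl(B)$, the pattern $r_w=lca(B\cup\{w\})$ has the same values of $\mu$ and $\nu$ as $r$. By the proof of (a), descent from $r_w$ to $r$ is a bijection. So some certificate of $r_w$ descends to $(E,\chi)$.

Apply the construction to all the $r_w$. Their least generalization $r^*$ is $lca(cl(B))$ up to renaming, and (2) gives $L(r^*)\subseteq L(P)$. $\square$

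Figure 2 uses the rank to bound the depth of a search tree.

```
procedure COVER(B_1, ..., B_k);
begin
  for each j do C_j := cl(B_j) ∩ S_j;
  if C_1 ∪ ... ∪ C_k = S then return (C_1, ..., C_k);
  let w be the first example outside C_1 ∪ ... ∪ C_k;
  for each j with w ∈ S_j and B_j ∪ {w} admissible, in parallel, do
    call COVER with B_j replaced by B_j ∪ {w};
  return the result of the first successful call, or fail if there is none;
end.

procedure k-SMALLER(S, P);
begin
  for each tuple (g_1, ..., g_k) of elementary patterns, in parallel, do begin
    for each j do S_j := S ∩ L(g_j);
    if COVER(∅, ..., ∅) returns (C_1, ..., C_k) then begin
      Q := {lca(C_j) | C_j is not empty};
      if L(P) is not contained in L(Q) then accept Q;
    end;
  end;
  return the first accepted Q, or report that there is none;
end.
```
*Figure 2: Computing a smaller union.*

**Lemma 19.** The call $\mathrm{COVER}(\emptyset,\dots,\emptyset)$ has recursion depth at most $kR$. It returns admissible sets $C_j\subseteq S_j$ covering $S$ if such sets exist, and fails otherwise.

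**Proof.** Every returned $C_j$ is admissible, by Lemma 18(b). When $w$ is added to $B_j$, it belongs to $S_j-C_j$, so it is not in $cl(B_j)$. By Lemma 18(a), the rank of $B_j$ increases. The sum of the ranks is at most $kR$, which bounds the depth.

Suppose that admissible sets $B_j^*\subseteq S_j$ cover $S$. Consider a call with $B_j\subseteq B_j^*$ for all $j$, such as the initial one. If it does not return at once, the chosen example lies in some $B_j^*$. The branch for that $j$ is taken, and it preserves the inclusions. Since the depth is bounded, following such branches leads to a successful call. $\square$

**The proof of Theorem 7.** Every accepted $Q$ satisfies $S\subseteq L(Q)\subsetneq L(P)$, and its members have at most $n$ nodes.

Conversely, suppose that $S\subseteq L(Q^*)\subsetneq L(P)$ with $\sharp Q^*\le k$. Delete the members of $Q^*$ that cover no example, and list the others, with repetitions if necessary, as $q_1,\dots,q_k$. Choose $w\in L(P)-L(Q^*)$. By Lemma 15, there are elementary patterns $g_j$ with $q_j\preceq g_j$ and $w\notin L(g_j)$.

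For this tuple, the sets $S\cap L(q_j)$ are admissible, lie in the respective $S_j$, and cover $S$. So COVER succeeds. Whatever sets it returns, $lca(C_j)\preceq g_j$ holds for each nonempty $C_j$. Hence $w\notin L(Q)$, and $Q$ is accepted.

It remains to bound the resources. Every pattern used is an elementary pattern, a least generalization of examples, or the result of applying an assignment on at most $b$ slots to such a generalization. All of them have encodings of length $O(n\log n)$.

By Lemma 6, admissibility and rank are computed by a constant number of operations from Lemma 4. The same holds for the test $L(P)\subseteq L(Q)$, because the members of $P$ are full. A closure requires $O(n)$ such computations, performed in parallel. By Lemma 19, the recursion of COVER unfolds into a tree of constant size.

The work for one tuple therefore has constant depth and size $O(n^{c_0})$. The exponent $c_0$ comes from Lemma 4 and does not depend on $k$.

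There are $O(n^{2k})$ tuples, indexed by $2k$ input positions. We select the first accepted one in $k$ layers, each of which chooses among $O(n^2)$ alternatives in one coordinate. The total size is $O(n^{2k+c})$ with $c$ independent of $k$.

The circuit consists of a constant number of layers of copies of fixed uniform circuits, indexed by tuples of positions. It is therefore DLOGTIME-uniform. Executing the same operations one after another gives the sequential bound. $\square$

## 6 Discussions

For fixed $k$, we have placed the minimal language problem for unions of $k$ tree pattern languages in uniform $\mathsf{TC}^0$, over every fixed finite sorted alphabet. The same bound holds for consistent and conservative inference from positive data. In [ASO93], compactness ensures that a normal form with $k$ patterns cannot be improved. Without compactness it sometimes can be, but Theorem 11 shows that this happens only a bounded number of times in succession.

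Our constants are towers of several exponentials in $k$, so the algorithm is not practical as it stands. Over a ranked alphabet with more than $k$ symbols, Lemma 16 of [ASO93] shows that the number of patterns increases along a descending chain of normal forms, so $N=k$ suffices. We do not know the best value of $N$ for other alphabets, or whether the depth of the circuits can be made independent of $k$.

The proof of Proposition 5 uses the fact that the arguments of a symbol can be chosen independently. This fails when variables range over arbitrary regular tree languages, and our results do not cover that case.
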